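# Simple Hardness Proofs for Community Identification in Dynamic Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tantipathananandh, Berger-Wolf, and Kempe formulated the search for communities in a changing social network as a minimum-cost coloring problem. They proved it NP-complete and APX-hard by a reduction from multiway cut. We give a shorter proof, with all cost parameters equal to 0 or 1. It rests on one observation: in a suitable instance, the individuals who pay anything form a vertex cover. We also show that their conclusion that no polynomial-time approximation scheme exists, unless P = NP, does not require the PCP theorem. When changing color is free but using an additional color is not, a second short reduction makes the optimum equal to the chromatic number of a given graph minus one. The NP-completeness of 3-coloring alone then makes every approximation ratio below 3/2 NP-hard to achieve.

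**General Terms:** Theory.

**Keywords:** Dynamic Communities, Hardness of Approximation, Vertex Cover, Graph Coloring.

## 1. INTRODUCTION

A record of who met whom, and when, seldom fits a single division of a population into communities. Suppose that individuals 1 and 2 are first seen in two separate groups, and later in a common group. If separate groups stand for different communities, then at least one of the two has either changed community or visited a foreign one. When many such pairs overlap, choosing whom to hold responsible becomes a covering problem.

Building on work of Berger-Wolf and Saia [3], Tantipathananandh, Berger-Wolf, and Kempe [12] put prices on such deviations and asked for the cheapest explanation of the record. Their main theorem says that this problem, COMMUNITY INTERPRETATION, is NP-complete and APX-hard. They spell out the second assertion as the existence of an $\epsilon>0$ for which no polynomial-time algorithm has ratio below $1+\epsilon$, unless P = NP. Later work [11] developed approximation algorithms with guarantees that depend on the prices.

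The proof in [12], the only earlier one we know of, starts from the APX-hardness of three-terminal multiway cut [4]. For a graph with $m$ edges, it uses penalties of $m+1$ to keep colors fixed, and $m+1$ repetitions of an observation to separate the terminals. To recover a cut, it normalizes a coloring in four stages: color changes are excluded, the terminals are made distinct, surplus colors are merged, and groups are recolored.

In Section 2, we prove the full theorem by a reduction from vertex cover. There are no large penalties, no repeated observations, and no normalization: a cover is read directly from an arbitrary valid coloring. The cost parameters are fixed at a setting that [12] uses in its experiments.

Like the original, this proof imports the inapproximability of a standard problem, and so ultimately rests on the PCP theorem [2]. Section 3 removes that dependence. It gives an independent proof of NP-completeness and of the $(1+\epsilon)$ statement, with $\epsilon=1/2$, using only the NP-completeness of 3-coloring. Either proof suffices for the statement as spelled out in [12]. The first also gives APX-hardness in the formal sense of approximation-preserving reductions.

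Several ingredients come from earlier work. Forcing colors apart with simultaneous singleton groups is taken from [12]. Our first reduction adapts the equivalence between vertex cover and multicut in stars, due to Garg, Vazirani, and Yannakakis [8]. The underlying view of multicut as a system of soft equalities and hard disequalities is discussed by Osipov and Wahlström [10]. Our second reduction has an individual who switches colors for free but pays for each additional color used. Eisenstat, Mathieu, and Schabanel [5] use a single client in a similar way to encode set cover in dynamic facility location. Deriving inapproximability from the gap between three and four colors is classical [6].

## 2. PRELIMINARIES

We use the model of [12]. The data are a finite set $X$ of *individuals* and a sequence $H=\langle P_1,\ldots,P_T\rangle$ of *observations*, one per time step. The members of $P_t$, called *groups*, are disjoint non-empty subsets of $X$. They need not cover $X$. The graphs from which we reduce are simple, undirected, and have at least one vertex.

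### 2.1 Problem Formulation

An *interpretation* $f$ assigns a color $f(i,t)\in\mathbb N$ to every individual $i$ at every step $t$, whether or not $i$ is observed then. It also assigns a color $f(g,t)\in\mathbb N$ to every group $g\in P_t$. It is *valid* if, within each step, the groups have pairwise different colors.

Given non-negative rational parameters $\alpha,\beta_1,\beta_2,\gamma$, each individual $i$ pays the following.

**i-cost:** $\alpha$ for each $t<T$ with $f(i,t)\ne f(i,t+1)$.

**g-cost:** for each step $t$ and group $g\in P_t$, the amount $\beta_1$ if $i\notin g$ and $f(i,t)=f(g,t)$, and the amount $\beta_2$ if $i\in g$ and $f(i,t)\ne f(g,t)$.

**c-cost:** $\gamma(k-1)$, where $k$ is the number of different colors that $i$ uses.

We write $\mathrm{cost}(f)$ for the sum of all payments. The goal is a valid interpretation of minimum cost.

### 2.2 Complexity of the Problem

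An instance of the decision problem COMMUNITY INTERPRETATION consists of $X$, $H$, the four parameters, and a budget $B$. It asks whether some valid $f$ has $\mathrm{cost}(f)\le B$.

**THEOREM 1.** *Even with the parameters fixed at $(\alpha,\beta_1,\beta_2,\gamma)=(1,0,1,1)$, COMMUNITY INTERPRETATION is NP-complete, and its optimization version is APX-hard. In particular, for some $\epsilon>0$, a polynomial-time algorithm with approximation ratio below $1+\epsilon$ would imply P = NP.*

**PROOF.** Only equalities between colors matter, and at most $2|X|T$ objects are colored, so a certificate needs only colors of size at most $2|X|T$. Its validity and cost can be checked in polynomial time. Hence the problem is in NP, for arbitrary parameters.

We reduce from MINIMUM VERTEX COVER, which asks for a smallest set of vertices meeting every edge of a graph. This problem is NP-hard [9] and APX-hard [1]. Let $G=(V,E)$ have edges $u_1v_1,\ldots,u_mv_m$. Take $X=V$ and

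$$
P_t=\bigl\{\{u_t\},\{v_t\}\bigr\}\quad(1\le t\le m),\qquad P_{m+1}=\{V\}.
$$

Thus the two ends of each edge are seen apart, and finally everybody is seen together.

Let $S$ be a vertex cover. Give each member of $S$ a private color, give all other individuals the color 1, and keep these colors at all times. Each singleton group takes the color of its member, and the final group takes the color 1. This is valid, because every edge has an end with a private color. Each member of $S$ pays $\beta_2=1$ in the final step, and nothing else is paid. The cost is $|S|$.

Conversely, let $f$ be any valid interpretation, and let $S$ be the set of individuals who pay anything. Each of them pays at least 1, so $|S|\le\mathrm{cost}(f)$. An individual outside $S$ never changes color and matches every group it belongs to. All of its groups therefore have the color of the final group. If both $u_t$ and $v_t$ were outside $S$, the two groups of step $t$ would both have that color, contradicting validity. So $S$ is a vertex cover.

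The two optima are therefore equal, and an interpretation within a factor $\rho$ of the optimum yields, in polynomial time, a vertex cover within a factor $\rho$ of the optimum. Both NP-hardness and APX-hardness follow. □

## 3. HARDNESS WITHOUT THE PCP THEOREM

The c-cost counts colors, so it can produce an approximation gap by itself. We replace the final gathering by one new individual who meets the others one at a time, and so has to use all of their colors. Let $\chi(G)$ denote the chromatic number of $G$.

**THEOREM 2.** *Fix $(\alpha,\beta_1,\beta_2,\gamma)=(0,0,1,1)$. From an $n$-vertex graph $G$, one can construct in polynomial time an instance with $n+1$ individuals and minimum cost $\chi(G)-1$. Consequently, for these parameters, COMMUNITY INTERPRETATION is NP-complete even with $B=2$, and a polynomial-time algorithm with approximation ratio below $3/2$ would imply P = NP.*

**PROOF.** Let $G=(V,E)$ and $X=V\cup\{z\}$, where $z$ is new. For each edge $uv$, create a step with the two groups $\{u\}$ and $\{v\}$. For each vertex $v$, create a step with the single group $\{v,z\}$, called the *meeting* of $v$.

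Take a proper coloring of $G$ with $k$ colors. Let each $v\in V$ keep its color at all times, and give that color to every group containing $v$. Let $z$ take the color of $v$ at the meeting of $v$, and any of the $k$ colors in the edge steps. This is valid because the coloring is proper. The only payment is the c-cost of $z$, which is at most $k-1$.

Conversely, let $f$ be any valid interpretation, and let $k$ be the number of colors used by $z$. Put $v\in V$ into a set $S$ if $v$ pays anything, or if $z$ pays a g-cost at the meeting of $v$. Different members of $S$ account for different payments, none of which is the c-cost of $z$. Hence

$$
\mathrm{cost}(f)\ \ge\ |S|+k-1.
$$

A vertex $v\notin S$ uses a single color. All groups containing $v$ have this color, and so does $z$ at the meeting of $v$. By validity, adjacent vertices outside $S$ have different colors, so the $k$ colors of $z$ properly color $G-S$. Adding a fresh color for each member of $S$ gives a proper coloring of $G$ with at most $k+|S|\le\mathrm{cost}(f)+1$ colors.

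The minimum cost is therefore $\chi(G)-1$. It is at most 2 if $G$ is 3-colorable, and at least 3 otherwise. An algorithm with ratio below $3/2$ returns a cost below 3 exactly in the first case. Deciding 3-colorability is NP-complete [7], and membership in NP was checked in Section 2.2, so both consequences follow. □

If we do allow a result based on the PCP theorem, the same construction gives a much larger gap.

**COROLLARY 3.** *Fix $(\alpha,\beta_1,\beta_2,\gamma)=(0,0,1,1)$ and $0<\delta<1$. Unless P = NP, no polynomial-time algorithm approximates the minimum cost within a factor $|X|^{1-\delta}$.*

**PROOF.** Zuckerman [13] proved that, for every $\eta>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within $n^{1-\eta}$. The preceding proof turns a $\rho$-approximate interpretation, in polynomial time, into a proper coloring with at most $\rho(\chi(G)-1)+1\le\rho\,\chi(G)$ colors. Take $\rho=(n+1)^{1-\delta}$, which is at most $n^{1-\delta/2}$ for all large $n$, and apply Zuckerman's theorem with $\eta=\delta/2$. □

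## 4. CONCLUSIONS

The hardness theorem of [12] follows from observing the ends of each edge apart and then observing everybody together. Replacing the gathering by meetings with one extra individual gives an explicit approximation gap from NP-completeness alone. It also shows that, unless P = NP, no constant-factor guarantee is available for the setting $(0,0,1,1)$ of the original model.

Both reductions use $\beta_1=0$, as does the reduction in [12]. The bounds of Section 3 also use $\alpha=0$. We have not classified the complexity of the problem for every fixed choice of the parameters.
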